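# Worst Case Complexity of Direct Search on Semiconcave Functions: Linear Dependence on the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vicente showed that directional direct search with sufficient decrease reaches a gradient of norm at most $\epsilon$ in $\mathcal{O}(n^2\epsilon^{-2})$ evaluations, for a function of $n$ variables that is bounded below and has a Lipschitz continuous gradient. We describe a deterministic direct-search method for which the bound is $\mathcal{O}(n\epsilon^{-2})$ and differentiability is not needed. It is enough that the function be bounded below and semiconcave, meaning that it has a quadratic upper model of fixed curvature at every point. The method finds a point from which the function decreases at rate at most $\epsilon$ in every direction. Function values are assumed exact, but they enter only through yes-or-no tests of decrease, and no constant of the problem has to be known.

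With $P$ evaluations per round, the method takes $\mathcal{O}(n\epsilon^{-2}/\log(2P))$ rounds. We prove that no deterministic method does better on semiconcave functions, provided that $\epsilon$ is small enough and $P\epsilon^{-2}\le 2^{n/8}$ in normalized units. In this range, deterministic methods that evaluate about $n$ points at a time need $\Omega(n^2\epsilon^{-2}/\log n)$ evaluations. Both bounds extend to Hölder upper models, with the corresponding power of $\epsilon$.

**Keywords:** derivative-free optimization, direct search, worst case complexity, semiconcave functions, parallel complexity

## 1 Introduction

Direct-search methods of directional type address the problem $\min_{x\in\mathbb{R}^n}f(x)$ by trying steps from the current point and keeping those that pass a test of decrease. Their worst case complexity was first analyzed by Vicente [21]. When $f$ is bounded below and $\nabla f$ is Lipschitz continuous, he proved that polling along positive spanning sets, with a sufficient decrease condition, produces a gradient of norm at most $\epsilon$ within $\mathcal{O}(n^2\epsilon^{-2})$ evaluations. Dodangeh, Vicente, and Zhang [7] showed that no choice of positive spanning set lowers the factor $n^2$ in this bound. The same factor appears for linesearch variants [3]; see also the survey [8].

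For smooth functions, the order $n\epsilon^{-2}$ has since been obtained by random polling [2, 10] and by finite differences [9]. The direction of a gradient can also be estimated from comparisons, using $\mathcal{O}(n\log n)$ of them deterministically [24] or $\mathcal{O}(n)$ with randomization [19].

These deterministic improvements use more about $f$ than Vicente did. His argument needs only an upper bound
$$
f(y)\le f(x)+g^\top(y-x)+\tfrac{\nu}{2}\|y-x\|^2 ,
$$
and so it applies whenever such a vector $g$ exists at every $x$. Functions with this property are called semiconcave [4]. They include a smooth function minus any finite convex function, and pointwise minima of smooth functions whose gradients share a Lipschitz constant, as in clustering. Finite differences can be misleading on this class. For instance, the forward differences of $\frac12\|x\|^2+\min\{0,x_1,\dots,x_n\}$ at the origin tend to zero, although the function decreases at unit rate along $-e_1$. We know of no deterministic bound better than $\mathcal{O}(n^2\epsilon^{-2})$ for semiconcave functions.

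In this paper we remove a factor $n$ from that bound. Stationarity is measured by the steepest rate of descent,
$$
\chi(x)=\limsup_{y\to x}\frac{\max\{f(x)-f(y),0\}}{\|y-x\|},
$$
which equals $\|\nabla f(x)\|$ where $f$ is differentiable. The setting is summarized below.

| | |
|---|---|
| Model: | $f$ semiconcave with constant $\nu$, and $f(x_0)-\inf f\le\Delta$ |
| Oracle: | Exact test of whether a step decreases $f$ by more than a given amount |
| $\epsilon$-solution: | $f(x)\le f(x_0)$ and $\chi(x)\le\epsilon$ |

Our method finds an $\epsilon$-solution in $\mathcal{O}(n\nu\Delta\epsilon^{-2})$ evaluations, plus $n$ times a logarithmic term that accounts for the initial parameters. It is deterministic and does not know $\nu$, $\Delta$, or $\epsilon$. The bound is linear in $\nu$, whereas that of [21] is quadratic in $\nu$ for a fixed forcing function. A variant based only on simple decrease also attains the order $n\epsilon^{-2}$.

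The gain comes from a different poll step. Each trial direction depends on the outcomes of the preceding tests, and each trial step is much shorter than the last. What a test reveals then remains valid after all later moves, even across kinks of $f$.

We also show that working sequentially is necessary. Let $T=\nu\Delta\epsilon^{-2}$, and suppose that $P$ points may be evaluated in each round. If $T$ exceeds a constant and $PT\le2^{n/8}$, the best number of rounds achievable by a deterministic method is
$$
\Theta\!\left(\frac{nT}{\log(2P)}\right),
$$
even if the method reads exact function values. For $P=1$ this says that our bound is optimal. For $P$ of order $n$ it says that complete polling and finite-difference stencils cannot improve the factor $n^2$ by more than a logarithm on this class.

Section 2 presents the method and the main property of its poll step. The upper bounds are proved in Section 3 and the lower bound in Section 4. Section 5 discusses limitations. Throughout, $n\ge2$, norms are Euclidean, logarithms are in base 2, $t^+=\max\{t,0\}$, and $t^-=\max\{-t,0\}$.

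## 2 Direct-search algorithmic framework

We allow upper models of any order $1+\beta$. The case discussed in the introduction is $\beta=1$.

**Assumption 2.1** *There are constants $\beta\in(0,1]$, $\nu>0$, and $\Delta>0$ such that $f:\mathbb{R}^n\to\mathbb{R}$ satisfies $f(x_0)-\inf f\le\Delta$ and, for every $x$, the set $\partial f(x)$ of vectors $g$ with*
$$
f(y)\le f(x)+g^\top(y-x)+\tfrac{\nu}{2}\|y-x\|^{1+\beta}\quad\text{for all }y\in\mathbb{R}^n \tag{1}
$$
*is nonempty.*

The first lemma shows that $\chi(x)\le\epsilon$ requires all of these vectors to be small.

**Lemma 2.1** *Under Assumption 2.1, $\chi(x)=\max\{\|g\|:g\in\partial f(x)\}$.*

**Proof.** By (1), $f$ is bounded above on bounded sets. Taking $y=x-g/\|g\|$ in (1) gives $\|g\|\le f(x)-\inf f+\nu/2$, so $\partial f$ is bounded on bounded sets. Applying (1) at both $x$ and $y$ now shows that $f$ is continuous. Hence $\partial f$ has a closed graph, and the maximum is attained.

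Letting $y$ approach $x$ along the ray with direction $-g$ gives $\chi(x)\ge\|g\|$ for each $g\in\partial f(x)$. Conversely, any $g_y\in\partial f(y)$ satisfies
$$
f(x)-f(y)\le\|g_y\|\,\|x-y\|+\tfrac\nu2\|x-y\|^{1+\beta},
$$
and every limit point of $g_y$ as $y\to x$ lies in $\partial f(x)$. ■

In [21], smoothness is required only on an open set containing $L(x_0)=\{x:f(x)\le f(x_0)\}$. When $L(x_0)$ is closed, that case is covered by a truncation, also used in [18]. The function $\min\{f,f(x_0)\}$ satisfies (1) for $\beta=1$, with $g=\nabla f(x)$ on $L(x_0)$ and $g=0$ elsewhere. To see this, it suffices to consider $x\in L(x_0)$ and $y$ for which the right-hand side of (1) is below $f(x_0)$. The convex model is then at most $f(x_0)$ on the segment $[x,y]$. It bounds $f$ for as long as the segment stays in the open set, so the segment never leaves $L(x_0)$. All the tests used below have the same outcomes for $f$ and for its truncation.

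We now describe the poll step, which merges the coordinate directions two at a time. Chen, Hassani, and Karbasi [5] used pairwise merging by planar bisection to learn halfspaces. The use of a comparison as the sign of a directional derivative appears in [12, 24].

**Procedure 2.1 (Cascade poll)**

The input is a point $x$ and a length $h>0$. Set $z=x$, $t=h$, and $\theta=1/(200\sqrt n)$. The procedure uses two operations.

- **Probe of a unit vector $d$.** If $f(z+td)<f(z)$, replace $z$ by $z+td$ and return $d$. Otherwise return $-d$. In both cases, replace $t$ by $\theta t$.
- **Merge of order $j$ of two orthonormal vectors $a,b$.** Let $d_1$ be the result of probing $a$. For $i=1,\dots,j$, rotate $d_i$ by a right angle in the plane of $a$ and $b$, let $u_i$ be the result of probing the rotated vector, and set
$$
d_{i+1}=\cos(\pi/2^{i+1})\,d_i+\sin(\pi/2^{i+1})\,u_i .
$$
Return $d_{j+1}$.

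Start with the list $e_1,\dots,e_n$. In pass $j=1,2,\dots$, group the list into consecutive pairs and replace each pair by its merge of order $j$. An unpaired vector is kept unchanged. When a single vector $v$ remains, output $y=z$ and $v$.

The full method follows each poll with a long step along $v$, in the spirit of the pattern move of Hooke and Jeeves [11]. In place of a fixed forcing function, it maintains a slope parameter $\sigma_k$.

**Algorithm 2.1 (Cascade direct-search method)**

**Initialization.** Choose $x_0$ and $\alpha_0,\sigma_0,h_0>0$.

**For** $k=0,1,2,\dots$

1. **Poll step:** Apply Procedure 2.1 to $x_k$ and $h_k=2^{-k}h_0$, obtaining $y_k$ and $v_k$.
2. **Slope test:** Let $z_k=y_k+h_kv_k$. If $f(z_k)\ge f(y_k)-\sigma_kh_k$, call the iteration *critical*, set $x_{k+1}=y_k$, $\sigma_{k+1}=\sigma_k/2$, $\alpha_{k+1}=\alpha_k$, and omit Step 3.
3. **Pattern step:** Set $\sigma_{k+1}=2\sigma_k$. If $f(z_k+\alpha_kv_k)<f(z_k)-\sigma_k\alpha_k/2$, call the iteration *successful* and set $x_{k+1}=z_k+\alpha_kv_k$, $\alpha_{k+1}=2\alpha_k$. Otherwise call it *unsuccessful* and set $x_{k+1}=z_k$, $\alpha_{k+1}=\alpha_k/2$.

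The probes of one poll are made at different points, and the sets $\partial f$ at those points may be far apart. Nevertheless, every probe gives an approximately correct sign for every element of $\partial f$ at the final point. The nested scales that achieve this are a finite analogue of Nesterov's lexicographic differentiation [16]. For convex functions, Lee, Sidford, and Vempala [13] deal with kinks by random perturbation instead.

**Lemma 2.2** *Let Assumption 2.1 hold, let $y$ be the output point of Procedure 2.1, and let $g\in\partial f(y)$. Every vector $\hat d$ returned by a probe satisfies*
$$
g^\top\hat d\le\eta,\qquad\text{where }\ \eta=2\theta\|g\|+\nu h^\beta .
$$

**Proof.** Consider a probe of length $t\le h$. Of the two points compared, let $z'$ be the one kept and $z''$ the one discarded. For either outcome,
$$
z''=z'-t\hat d\qquad\text{and}\qquad f(z'')\ge f(z')\ge f(y).
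$$
The later probes have total length at most $t\theta/(1-\theta)\le2\theta t$, so $\|z'-y\|\le2\theta t$. Inequality (1) at $y$ yields
$$
0\le f(z'')-f(y)\le-t\,g^\top\hat d+2\theta t\|g\|+\tfrac\nu2\big((1+2\theta)t\big)^{1+\beta}.
$$
Divide by $t$ and use $(1+2\theta)^2\le2$. ■

**Lemma 2.3** *Let $g$ and $\eta$ be as in Lemma 2.2. Suppose that a merge of order $j$ returns $d$, and let $r$ be the norm of the projection of $g$ onto the plane of that merge. Then*
$$
-g^\top d\ge r\cos(\pi/2^{j+1})-3\eta .
$$

**Proof.** If $r\le3\eta/2$, then $-g^\top d\ge-r\ge r-3\eta$. Otherwise, let $p$ be the projection of $-g$ onto the plane, and put $\gamma=\arcsin(\eta/r)<\pi/4$. We claim that the angle between $p$ and $d_i$ is at most $\pi/2^i+\gamma$. For $i=1$ this follows from $p^\top d_1\ge-\eta$.

Assume the claim for $i$, and write $p=r(\cos\phi\,d_i+\sin\phi\,u_i)$ with $|\phi|\le\pi/2^i+\gamma<\pi-\gamma$. Lemma 2.2 gives $\sin\phi\ge-\sin\gamma$, and so $-\gamma\le\phi\le\pi/2^i+\gamma$. The angle between $p$ and $d_{i+1}$ is therefore $|\phi-\pi/2^{i+1}|\le\pi/2^{i+1}+\gamma$, which proves the claim.

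It follows that $-g^\top d\ge r\cos(\pi/2^{j+1})-r\gamma$. Finally, $r\gamma\le\frac\pi2r\sin\gamma\le3\eta$. ■

The next theorem takes the role played in [21] by the cosine measure, which is $1/\sqrt n$ for coordinate search. Here the corresponding constant is $1/2$.

**Theorem 2.1** *Let Assumption 2.1 hold. Procedure 2.1 makes at most $6(n-1)$ probes. It outputs a point $y$ with $f(y)\le f(x)$ and a unit vector $v$ such that*
$$
-g^\top v\ \ge\ \tfrac12\|g\|-11\sqrt n\,\nu h^\beta\qquad\text{for all }g\in\partial f(y). \tag{2}
$$

**Proof.** Before pass $j$ the list consists of $\lceil n/2^{j-1}\rceil$ orthonormal vectors. The number $m_j$ of merges in that pass thus satisfies
$$
m_j\le\lceil n/2^{j-1}\rceil-1\le(n-1)2^{1-j}.
$$
The number of probes is at most $(n-1)\sum_{j\ge1}(j+1)2^{1-j}=6(n-1)$, and no probe increases $f(z)$.

Fix $g\in\partial f(y)$ and put $\kappa_j=\cos(\pi/2^{j+1})$. Let $R_j$ be the norm of the projection of $g$ onto the span of the list after pass $j$, so that $R_0=\|g\|$. By Lemma 2.3, each merge in pass $j$ satisfies $\kappa_jr\le|g^\top d|+3\eta$. The triangle inequality then gives
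$$
R_j\ge\kappa_jR_{j-1}-3\eta\sqrt{m_j}.
$$
In the last pass the list has exactly two vectors, so the same inequality holds with $-g^\top v$ in place of $R_j$. Viète's formula states that $\prod_{j\ge1}\kappa_j=2/\pi$, and we have $\sum_j\sqrt{m_j}\le(2+\sqrt2)\sqrt n$. Hence
$$
-g^\top v\ge\tfrac2\pi\|g\|-11\sqrt n\,\eta=\left(\tfrac2\pi-0.11\right)\|g\|-11\sqrt n\,\nu h^\beta ,
$$
which implies (2). ■

## 3 Worst case complexity

We begin with the information provided by Steps 2 and 3.

**Lemma 3.1** *Let Assumption 2.1 hold.*

*(i) If iteration $k$ is critical, then $\chi(x_{k+1})\le2\sigma_k+23\sqrt n\,\nu h_k^\beta$.*

*(ii) If iteration $k$ is not critical and $\nu h_k^\beta+\nu\alpha_k^\beta\le\sigma_k$, then it is successful.*

**Proof.** (i) For $g\in\partial f(y_k)$, the failed slope test and (1) give $-g^\top v_k\le\sigma_k+\frac\nu2h_k^\beta$. Combine this with (2) and Lemma 2.1.

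(ii) Take $g\in\partial f(z_k)$. By (1),
$$
\sigma_kh_k<f(y_k)-f(z_k)\le-h_k\,g^\top v_k+\tfrac\nu2h_k^{1+\beta},
$$
so $g^\top v_k<-\sigma_k+\frac\nu2h_k^\beta$. A second use of (1) gives
$$
f(z_k+\alpha_kv_k)-f(z_k)<\alpha_k\left(-\sigma_k+\tfrac\nu2h_k^\beta+\tfrac\nu2\alpha_k^\beta\right)\le-\sigma_k\alpha_k/2 .\qquad■
$$

Given $\epsilon>0$, define
$$
T=\nu^{1/\beta}\Delta\,\epsilon^{-1-1/\beta},\qquad\delta=\left(\frac{\epsilon}{16\nu}\right)^{1/\beta}. \tag{3}
$$
Thus $T=\nu\Delta\epsilon^{-2}$ when $\beta=1$. The effect of the initial parameters is measured by
$$
k_0=\left\lceil\log\left(h_0\,(46\sqrt n\,\nu/\epsilon)^{1/\beta}\right)\right\rceil^+,\qquad
\Lambda=4k_0+3\left|\left\lceil\log\frac{4\sigma_0}{\epsilon}\right\rceil\right|+2\left|\left\lceil\log\frac{\alpha_0}{\delta}\right\rceil\right| .
$$

**Theorem 3.1** *Let Assumption 2.1 hold and let $\epsilon>0$. Let $K$ be the first index $k\ge k_0$ at which the iteration of Algorithm 2.1 is critical and $\sigma_k\le\epsilon/4$. Then $K$ exists, $\chi(x_{K+1})\le\epsilon$, and*
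$$
K\le128\cdot16^{1/\beta}\,T+\Lambda .
$$

**Proof.** For $k\ge k_0$ we have $\sqrt n\,\nu h_k^\beta\le\epsilon/46$. The bound on $\chi(x_{K+1})$ therefore follows from Lemma 3.1(i).

To count the iterations, introduce the integers $s_k=\lceil\log(4\sigma_k/\epsilon)\rceil$ and $t_k=\lceil\log(\alpha_k/\delta)\rceil$, and the potential
$$
\Phi_k=s_k^++3s_k^-+2|t_k|\ge0 .
$$
A critical iteration lowers $s_k$ by one and leaves $t_k$ unchanged. Any other iteration raises $s_k$ by one and changes $t_k$ by one. In all cases, $\Phi_{k+1}\le\Phi_k+3$.

Call an iteration *productive* if it is successful with $s_k\ge0$ and $t_k\ge0$. In that case $\sigma_k>\epsilon/8$ and $\alpha_k>\delta/2$, so $f$ decreases by more than $\epsilon\delta/32$. Since $f(x_k)$ never increases, the number $N$ of productive iterations satisfies
$$
N\le\frac{32\Delta}{\epsilon\delta}=32\cdot16^{1/\beta}\,T .
$$

We claim that $\Phi_{k+1}\le\Phi_k-1$ at every nonproductive iteration with $k_0\le k<K$, where $K=\infty$ is allowed for now. There are three cases.

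- The iteration is critical. Since $k<K$, we have $\sigma_k>\epsilon/4$, that is, $s_k\ge1$. The potential falls by one.
- The iteration is not critical and $s_k\le-1$. The potential changes by at most $-3+2$.
- The iteration is not critical and $s_k\ge0$. If it is successful, then $t_k\le-1$, because it is not productive. If it is unsuccessful, then $t_k\ge1$ by Lemma 3.1(ii), because $\alpha_k\le\delta$ would give $\nu h_k^\beta+\nu\alpha_k^\beta\le\epsilon/46+\epsilon/16<\sigma_k$. Either way $|t_k|$ falls by one, and the potential changes by $1-2$.

Consequently, every finite $k\le K$ satisfies $0\le\Phi_k\le\Phi_0-k+4(k_0+N)$. As $\Phi_0+4k_0\le\Lambda$, the result follows. ■

By Theorem 2.1, an iteration costs at most $6(n-1)+2\le6n$ evaluations. This gives our main result.

**Corollary 3.1** *Under Assumption 2.1, Algorithm 2.1 generates an iterate $x$ with $f(x)\le f(x_0)$ and $\chi(x)\le\epsilon$ within*
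$$
N_\epsilon=1+6n\left(128\cdot16^{1/\beta}\,T+\Lambda+1\right)
$$
*function evaluations. When $\beta=1$, $\alpha_0=\sigma_0=1$, and $h_0=1/\sqrt n$, this number is*
$$
\mathcal{O}\left(n\,\nu\Delta\,\epsilon^{-2}+n\,(1+|\log\epsilon|+|\log\nu|)\right),
$$
*with an absolute constant in $\mathcal{O}(\cdot)$.*

The algorithm uses none of $\beta$, $\nu$, $\Delta$, $\epsilon$. If $\beta$, $\nu$, and $\epsilon$ are known, one may take
$$
\sigma_0=\epsilon/4,\qquad\alpha_0=\delta,\qquad h_0=\big(\epsilon/(46\sqrt n\,\nu)\big)^{1/\beta}. \tag{4}
$$
Then $k_0=\Lambda=0$, and the definition of $K$ is a stopping rule that the algorithm can check.

Each evaluation contributes only one bit to the decisions of the method, so future trial points can be evaluated in advance.

**Corollary 3.2** *Let Assumption 2.1 hold. If $P\ge1$ points can be evaluated in each round, the iterate of Corollary 3.1 can be computed in at most $2+2N_\epsilon/\log(2P)$ rounds.*

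**Proof.** Spend one round on $f(x_0)$. Each later trial point is determined by the outcomes of the preceding tests. With $m=\lfloor\log(P+1)\rfloor$, the next $m$ tests therefore involve at most $2^m-1\le P$ possible trial points. Evaluating all of them settles these tests in one round, and $m\ge\frac12\log(2P)$. ■

The final section of [21] points out the difficulty of proving complexity bounds under simple decrease. With the cascade poll, a bound follows if the step sizes are prescribed, as they are in the randomized method of [2].

**Theorem 3.2** *Let Assumption 2.1 hold with $\beta=1$. Put $\alpha_k=\alpha_0/\sqrt{k+1}$ and $h_k=\alpha_k/(22\sqrt n)$. Obtain $(y_k,v_k)$ by applying Procedure 2.1 to $(x_k,h_k)$. Let $x_{k+1}=y_k+\alpha_kv_k$ if this point has a lower value than $y_k$, and let $x_{k+1}=y_k$ otherwise. Then, for every integer $K\ge1$,*
$$
\min_{k<2K}\chi(y_k)\le\sqrt{8/K}\,\left(\Delta/\alpha_0+\nu\alpha_0\right).
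$$
*These $2K$ iterations use at most $12nK$ comparisons of function values.*

**Proof.** Apply (1) and (2) with an element of $\partial f(y_k)$ of largest norm. This gives
$$
f(x_{k+1})\le f(x_k)-\tfrac12\alpha_k\chi(y_k)+\nu\alpha_k^2 .
$$
Sum over $K\le k<2K$, and note that $\sum\alpha_k\ge\alpha_0\sqrt{K/2}$ and $\sum\alpha_k^2\le\alpha_0^2$ on this range. ■

## 4 Sharpness of the bounds

A *deterministic method of width $P$* works in rounds. In each round it chooses at most $P$ points, as an arbitrary function of the values seen so far, and receives the exact values of $f$ at those points. It may know $x_0$, $\beta$, $\nu$, $\Delta$, and $\epsilon$.

**Theorem 4.1** *For every $\beta\in(0,1]$ there is a constant $T_0$ with the following property. Suppose that $T$ in (3) satisfies $T_0\le T\le2^{n/8}/P$. Then, for every deterministic method of width $P$, there is a function satisfying Assumption 2.1 such that $\chi>\epsilon$ at all points evaluated during the first*
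$$
\frac{nT}{8T_0\log(2P)}
$$
*rounds.*

The proof uses a resisting oracle [15] that extends a descending path as the method runs. Such paths go back to Vavasis [20], and Ou, Paudice, and Wang [17] nest them at several scales. Parallel lower bounds for nonsmooth convex problems go back to Nemirovski [14]. What is specific here is that each extension of the path stays hidden for about $n/\log(2P)$ rounds.

Put $q=1+\beta$. Let $Z$ be a ball of radius one, with normalized Lebesgue measure $\mu$. Given a nonempty finite set $S\subset\mathbb{R}^n$ and numbers $v(y)$ for $y\in S$, define
$$
W(z)=\max_{y\in S}\big\{v(y)-100\|y-z\|^q\big\},\qquad z\in Z. \tag{5}
$$
The *cell* of $y$ is the set of $z\in Z$ at which $y$ attains this maximum. The following lemma adapts the variational argument of Aurenhammer, Hoffmann, and Aronov [1].

**Lemma 4.1** *Suppose that all cells have measure at least $p\in(0,1]$, and that at most $P$ new points are added to $S$. One can assign numbers to the new points, keeping the old numbers, so that all cells have measure at least $p/(2P)$.*

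**Proof.** Let $y_1,\dots,y_m$ be the new points, and let $W$ be the function (5) before they are added. Consider the continuous function
$$
\Psi(v_1,\dots,v_m)=\int_Z\max\Big\{W(z),\ \max_i\big(v_i-100\|y_i-z\|^q\big)\Big\}\,d\mu(z)-\frac p{2P}\sum_iv_i .
$$
For some constant $C$ we have $\Psi\ge\frac12\max_iv_i^++\frac p{2P}\sum_iv_i^--C$, so $\Psi$ has a minimizer.

If $y\ne y'$, strict convexity of $\|\cdot\|^q$ makes $z\mapsto\|y-z\|^q-\|y'-z\|^q$ strictly monotone on every line parallel to $y-y'$. Ties in the maximum therefore have measure zero. By dominated convergence, $\partial\Psi/\partial v_i$ equals the measure of the cell of $y_i$ minus $p/(2P)$. At a minimizer, each new cell thus has measure $p/(2P)$, and each old cell loses measure at most $p/2$. ■

The second lemma will keep the path away from the points already evaluated.

**Lemma 4.2** *Let $Y\subset\mathbb{R}^n$ satisfy $|Y|\ge2$ and $n|Y|^2<2^n$. Every ball of radius $a$ contains a point $c$ such that $\|y-c\|\ge a/2$ for all $y\in Y$, and*
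$$
\|y-u\|\ge\frac{a}{2\|c-z\|}\max\{\|y-z\|,\|u-z\|\}\qquad\text{for all }y,z\in Y,\ u\in[z,c]. \tag{6}
$$

**Proof.** The points of the ball within distance $a/2$ of a given line lie in a cylinder of radius $a/2$ and length $2a$. The ball contains two cones of height $a$ on a common base of radius $a$. Comparing volumes, these points form a fraction at most $n2^{1-n}$ of the ball.

There are at most $|Y|^2/2$ lines through two points of $Y$. Some point $c$ of the ball is therefore at distance at least $a/2$ from all of them, and in particular from $Y$. Inequality (6) is then immediate if $y=z$. If $y\ne z$, the angle $\phi$ between $y-z$ and $c-z$ satisfies $\sin\phi\ge a/(2\|c-z\|)$, and $\|y-u\|\ge\sin\phi\,\max\{\|y-z\|,\|u-z\|\}$. ■

**Proof of Theorem 4.1.** We work with tolerance one and rescale at the end.

*Parameters.* Set
$$
A=\lceil16^{1/\beta}\rceil,\quad b=2A,\quad a_0=(128b)^{1/\beta},\quad a_l=a_0A^l,\quad\nu_1=10^8,\quad T_0=14a_0\nu_1^{1/\beta}.
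$$
Since $a_0\ge4096$, we have $T_0>2^{15}$, and the hypothesis forces $n\ge120$. The construction has $M=\lfloor T/T_0\rfloor\ge1$ stages, each of $m=\lfloor n/(2\log(2P))\rfloor\ge1$ rounds. The total number of rounds is $Mm\ge nT/(8T_0\log(2P))$.

For an integer $j\ge1$, let $l(j)$ be the largest $l$ such that $b^l$ divides $j$. Let $\operatorname{par}(j)$ be obtained from $j$ by replacing its lowest nonzero digit in base $b$ by zero. Define $w_0=0$ and $w_j=w_{j-1}-7a_{l(j)}$.

At most $N/b^l$ of the integers $1,\dots,N$ are divisible by $b^l$, so $\sum_{i=1}^Na_{l(i)}\le2a_0N$. Moreover, $j-\operatorname{par}(j)<b^{l(j)+1}$, and $l(\operatorname{par}(j)+i)=l(i)$ for $1\le i\le j-\operatorname{par}(j)$. Hence
$$
w_M\ge-14a_0M,\qquad w_{\operatorname{par}(j)}-w_j\le14a_0b^{l(j)+1}. \tag{7}
$$

The oracle will choose points $c_0=x_0,c_1,\dots,c_M$ with
$$
\|c_j-c_{\operatorname{par}(j)}\|\le a_{l(j)}\qquad(j\ge1). \tag{8}
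$$
Let $\psi(u)=2\sqrt{1+\|u\|^2}-2$, which is 2-Lipschitz and satisfies $0\le\psi(u)\le2\|u\|^q$. With $\lambda_0=0$ and $\lambda_j=8^{-l(j)}$ for $j\ge1$, define
$$
B_j(y)=w_j+\psi(y-c_j)+\lambda_j\|y-c_j\|^q\ \le\ w_j+3\|y-c_j\|^q. \tag{9}
$$

*Invariants.* At the start of stage $j$, the oracle holds a function $F_j$. It is the pointwise minimum, always attained, of a family of $C^1$ functions called *pieces*. A piece is *active* at $y$ if it attains the minimum there. We maintain the following properties.

- (a) $F_j$ agrees with all answers given so far, and all points evaluated so far are at distance at least $10$ from $c_j$.
- (b) $w_j\le F_j\le\min\{B_0,\dots,B_j\}$.
- (c) If $\|y-c_j\|\ge1$, every piece active at $y$ has a gradient of norm greater than one at $y$.

They hold for $F_0=B_0$, because $\|\nabla\psi(u)\|\ge\sqrt2$ when $\|u\|\ge1$.

*Answers in stage $j$.* Let $Z$ be the unit ball centered at $c_j$. Start with $S=\{c_j\}$ and $v(c_j)=w_j-500$. In each round, add to $S$ the requested points that have never been evaluated and are not yet in $S$, and assign their numbers by Lemma 4.1. At a point $y\in S$, answer $\min\{F_j(y),v(y)\}$. At a point evaluated in an earlier stage, repeat the earlier answer. After $m$ rounds, every cell has measure at least $(2P)^{-m}\ge2^{-n/2}$.

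*The new pieces.* Let $Y_0$ consist of $c_0,\dots,c_j$ and all points evaluated up to the end of the stage. Then $|Y_0|\le MmP+M\le nPT\le n2^{n/8}$. The balls of radius $1/2$ around these points cover a part of $Z$ of measure at most $n2^{n/8-n}<2^{-n/2}$. For each $y\in S$ we can therefore choose a point $z_y$ in its cell at distance at least $1/2$ from $Y_0$.

Let $Y$ be the union of $Y_0$ and the points $z_y$. Then $2\le|Y|\le2n2^{n/8}$, so $n|Y|^2<2^n$. Write $l=l(j+1)$, $a=a_l$, and $k=\operatorname{par}(j+1)$. Choose $c_{j+1}$ by Lemma 4.2 in the ball of radius $a$ around $c_k$, so that (8) holds.

The integers $j$ and $k$ differ only in digits of order at most $l$, and those digits of $k$ are zero. Repeated use of (8) gives $\|c_j-c_k\|\le a_0+\dots+a_l\le\frac32a$. Thus
$$
\|c_{j+1}-z_y\|\le a+\tfrac32a+1\le3a\qquad(y\in S). \tag{10}
$$

The pieces of $F_{j+1}$ are those of $F_j$, the function $B_{j+1}$, and, for each $z\in\{z_y:y\in S\}$ and each $u\in[z,c_{j+1}]$, the functions
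$$
Q_z(x)=W(z)+100\|x-z\|^q,\qquad
R_{z,u}(x)=w_j-2000-2\|u-z\|+1000\,(100\|x-u\|)^q .
$$
The minimum is attained because the segments are compact. Since $c_j\in S$, we have
$$
W(z)\ge w_j-600. \tag{11}
$$
By (10), (11), and $a\ge2000$, every piece is at least $w_j-7a=w_{j+1}$. This proves (b).

*Verification of (a).* Let $y$ be any point evaluated so far. Lemma 4.2 gives $\|y-c_{j+1}\|\ge a/2\ge10$. We examine the three kinds of new pieces at $y$.

First consider $R_{z,u}$, and put $d=\|y-u\|$. By (6) and (10),
$$
d\ge\tfrac16\max\{\|y-z\|,\|u-z\|\}\ge\tfrac1{12},\qquad\|y-c_j\|\le\|y-z\|+1\le3\|y-z\|\le18d .
$$
With $t=100d\ge8$, inequality (9) gives
$$
R_{z,u}(y)-B_j(y)\ge1000t^q-2000-t-3t^q>0 .
$$
Hence $R_{z,u}(y)\ge F_j(y)$.

Next consider $B_{j+1}$, and put $\rho=\|y-c_k\|$. Lemma 4.2, with $z=c_k$ and $u=c_{j+1}$, gives $\|y-c_{j+1}\|\ge\frac12\max\{\rho,a\}$. Therefore $\|y-c_{j+1}\|^q\ge\frac18(\rho^q+a^q)$. Using $\lambda_k\le8^{-l-1}$, the Lipschitz property of $\psi$, and (7), we get
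$$
B_{j+1}(y)-B_k(y)\ge8^{-l-1}a^q-2a-14a_0b^{l+1}.
$$
Since $A^q\ge8b$ and $a_0^\beta=128b$, the first term on the right is at least $16a_0b^{l+1}$. Also $a\le a_0b^{l+1}$. Hence $B_{j+1}(y)\ge B_k(y)\ge F_j(y)$.

Finally consider $Q_z$. If $y$ was evaluated in an earlier stage, then $r=\|y-c_j\|\ge10$. By (9) and (11),
$$
Q_z(y)\ge w_j-600+81r^q\ge w_j+3r^q\ge F_j(y),
$$
so $F_{j+1}(y)=F_j(y)$. Otherwise $y\in S$. Definition (5) then gives $Q_z(y)\ge v(y)$, with equality for $z=z_y$. Thus $F_{j+1}(y)=\min\{F_j(y),v(y)\}$. In both cases $F_{j+1}(y)$ is the answer that was given.

*Verification of (c).* Let $\|y-c_{j+1}\|\ge1$, and consider a piece of $F_{j+1}$ that is active at $y$.

- Suppose it is a piece of $F_j$. On $Z$, the piece $Q_z$ with $z=z_{c_j}$ is at most $v(c_j)+400<w_j\le F_j$. Hence $y\notin Z$, and property (c) for $F_j$ applies.
- Suppose it is $Q_z$. If $\|y-z\|\le1/100$, then $R_{z,z}(y)\le w_j-1000<Q_z(y)$, which is impossible. The norm of the gradient is therefore $100q\|y-z\|^\beta>1$.
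- Suppose it is $R_{z,u}$ with $u\ne c_{j+1}$. Let $e$ be the unit vector from $z$ towards $c_{j+1}$. Moving $u$ along $e$ cannot lower $R_{z,u}(y)$, so $-2-\nabla R_{z,u}(y)^\top e\ge0$. The gradient has norm at least 2.
- Suppose it is $R_{z,c_{j+1}}$ or $B_{j+1}$. Both are radial about $c_{j+1}$, with radial derivative at least $\sqrt2$ at distances of one or more.

*Conclusion.* The gradients of $\psi$ and $\|\cdot\|^q$ are $\beta$-Hölder continuous with constant at most 4. Every piece therefore satisfies (1) with constant $\nu_1$ and with $g$ equal to its gradient. So does $F_M$, with $g$ the gradient of any active piece. By (a), (c), and Lemma 2.1, $F_M$ reproduces the whole run, and $\chi>1$ at every evaluated point. By (b) and (7), $F_M(x_0)-\inf F_M\le14a_0M$.

For general parameters, put $s=(\nu_1\epsilon/\nu)^{1/\beta}$. Apply the construction to the correspondingly rescaled method, and let
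$$
f(x)=\epsilon s\,F_M\big(x_0+(x-x_0)/s\big).
$$
This function satisfies (1) with constant $\nu$, and $\chi>\epsilon$ at the evaluated points. Its initial gap is at most $14a_0M\epsilon s=MT_0\Delta/T\le\Delta$. ■

**Corollary 4.1** *Let $T_0\le T\le2^{n/8}/P$. Among deterministic methods of width $P$, the least worst case number of rounds needed to return a point with $\chi\le\epsilon$ under Assumption 2.1 is $\Theta(nT/\log(2P))$. The constants depend only on $\beta$.*

**Proof.** For the upper bound, use Corollary 3.2 with the parameters (4). For the lower bound, let the method evaluate its output in one further round, and apply the construction of Theorem 4.1. At least $Mm$ rounds must precede that further round. ■

For $P=1$ and $\beta=1$, a lower bound of order $nT$ was already known for smooth functions when $T$ is at most of order $n/\log n$. It is due to Peng, Tang, and Jia [18] for deterministic methods and to Xia and Yuan [22] for randomized ones. The dependence on $P$ in Corollary 4.1 does not hold for smooth functions, where finite differences with $P=n+1$ need only $\mathcal{O}(T)$ rounds.

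Theorem 4.1 also separates Algorithm 2.1 from methods based on stencils. Consider a deterministic method in which each iteration evaluates a set of between $n$ and $n^{\mathcal{O}(1)}$ points chosen in advance, together with a number of further points that is bounded on average. Complete polling and the usual finite-difference gradient methods are of this kind. In the range of the theorem, such a method needs $\Omega(nT/\log n)$ iterations on some semiconcave function, and hence $\Omega(n^2T/\log n)$ evaluations.

## 5 Final remarks

The upper bounds were proved for exact function values, the model also used in [21]. This matters more here, because the probe lengths of one poll range over a factor of up to $(200\sqrt n)^{6n}$. We make no claim about performance in fixed precision, and we have not determined how much precision a deterministic $\mathcal{O}(n\epsilon^{-2})$ method needs on semiconcave functions.

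The rapid decay is unnecessary when $\nabla f$ is $\nu$-Lipschitz. If all probes have the same length $h$, a probe made at $z$ gives $\nabla f(z)^\top\hat d\le\nu h/2$, and $\|y-z\|\le6nh$. The conclusion of Lemma 2.2 then holds with $\eta=7n\nu h$.

The lower bound concerns deterministic methods, the measure $\chi$, and the range $T_0\le T\le2^{n/8}/P$. We have not tried to reduce the constants in either bound.

Finally, semiconcavity allows concave kinks but excludes convex ones, such as that of $|x|$. Some restriction on nonsmoothness is unavoidable. For general Lipschitz functions, Ding and Yuan [6] show that deterministic methods have no polynomial bound even for the weaker notion of Goldstein stationarity. Direct search on such functions can still be analyzed asymptotically [23].
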